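# The Connected Subgraph Inequality: From Subgraph Densities to Optimal Rates for Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the relative entropy between two exchangeable random graphs by a weighted sum of the squared differences of their *connected* subgraph densities. Neither graph needs to have independent edges. The bound holds from bounded degree to dense graphs, whenever the signal is a constant factor below the clustering threshold, and its leading constant is sharp. It has three consequences in this regime. The smallest trees on which two graphons differ determine the exact asymptotic error of the best test between them. For stochastic block models with at most $K$ blocks, finitely many subgraph densities determine the Hellinger distance up to constants, so matching them is rate-optimal even where blocks merge. Finally, we determine how the minimax rate deteriorates as the degrees of the blocks approach one another, and show that stars and bistars attain it.

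## 1 Introduction

A stochastic block model (SBM) can be fitted to a network by matching subgraph densities, much as a mixture is fitted by matching moments [2]. The graph pencil method of Gunderson, Bravo-Hermsdorff and Orbanz [1] makes this explicit: if the $K$ blocks have distinct degrees, it converts the densities of stars and bistars into the model parameters. Its authors leave open the rate of recovery at the boundary of the parameter space. We study the part of the boundary where blocks merge and the conversion becomes singular.

Accuracy is certainly lost there. In a dense graph with $N$ nodes, Castillo and Orbanz [3] showed that a connection probability cannot be estimated uniformly faster than $N^{-1/2}$, although the pointwise rate is $N^{-1}$. What happens between these rates? And when subgraph densities can no longer tell two models apart, could some other statistic do so?

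For finite mixtures, such questions have been answered by comparing statistical distances with differences of moments [4, 5, 6]. Those comparisons start from independent observations, which a single network does not provide. The second moment method for networks [3, 7, 8, 9] requires one of the two models to have independent edges, possibly after some labels are revealed. Bangachev and Bresler [10] study which subgraph counts are best against such a null model. When both models have latent structure, the closest general results we know concern tests that are low-degree polynomials [11, 12].

This paper proves a comparison that applies to all tests (theorem 1). The proof has two steps. The first (section 3.1) treats the edges of one node as a mixture of coin flips, adapting an argument of Wu and Yang [5]. The second (sections 3.2 and 3.3) removes nodes one at a time, as in the cavity method [13], but tracks the *difference* between the conditional moments of two models. The removed nodes trace out a subcritical cluster, as in information percolation [14], so only connected subgraphs appear.

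Write $\varepsilon$ for the amplitude of the signal, scaled so that two symmetric communities become detectable at $\varepsilon=1$. For $\varepsilon\le 1/20$ we obtain the following.

* If the smallest tree on which two kernels differ has $m$ edges, they become distinguishable at $\varepsilon\asymp N^{-1/(2m)}$. Counting trees with $m$ edges gives an asymptotically optimal test (theorem 5).
* Matching a fixed finite list of densities returns an SBM whose entire $N$-node distribution is at bounded relative entropy from the truth. No separation or minimum block size is assumed (theorem 6). This extends to models obtained by splitting the blocks of a dense SBM (corollary 8).
* If the degrees are $\gamma$ apart on the same scale, the minimax relative error is of order $\min\{1,N^{-1/2}\gamma^{-(2K-1)}\}$. The stars and bistars of [1] attain it (theorem 9).

## 2 Notation and Definitions

We observe a simple graph on $[N]$ with adjacency matrix $\mathbf A$. Fix a reference probability $p$, which may depend on $N$, such that $Np(1-p)\ge1$.

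A *kernel* $W$ is a bounded symmetric measurable function of two points of a probability space. It is *$\varepsilon$-weak* if $|W|\le\varepsilon$. **Throughout, $0<\varepsilon\le1/20$.** To sample from the distribution $P_W$, draw independent latent points $x_1,\dots,x_N$, and join each pair $ij$ independently with probability
$$p+\sqrt{p(1-p)/N}\;W(x_i,x_j).\tag{1}$$
An SBM has latent space $[K]$ with weights $\boldsymbol\pi$, and its kernel is a matrix $\mathbf W$. For two equal blocks with $W=\pm\varepsilon$, the detection threshold is $\varepsilon=1$ [7, 8]. We write $Q=P_0$ for the Erdős–Rényi distribution.

Define
$$Y_{ij}=\frac{A_{ij}-p}{\sqrt{p(1-p)}},\qquad \theta_{ij}=\frac{W(x_i,x_j)}{\sqrt N}.$$
Under $Q$, the $Y_{ij}$ are independent with mean $0$ and variance $1$, and $|Y_{ij}|\le\sqrt N$. Given the latent points, $P_W$ has density $\prod_{i<j}(1+\theta_{ij}Y_{ij})$ with respect to $Q$.

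A graph $g$ has $v(g)$ vertices, $|g|$ edges and $\operatorname{aut}(g)$ automorphisms. Connected graphs are assumed to have at least one edge. Their cycle rank is $\operatorname{cyc}(g)=|g|-v(g)+1$, which is zero for trees. The (signed) homomorphism density of $g$ is
$$\mu_W(g)=\mathbb E\prod_{ij\in E(g)}W(x_i,x_j).$$

The letter $F$ denotes a set of pairs in $[N]$, regarded as a graph on the nodes $V(F)$ that it touches. Put $Y^F=\prod_{ij\in F}Y_{ij}$, and define $\theta^F$ likewise. Then $\mathbb E_WY^F=N^{-|F|/2}\mu_W(F)$.

We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $H^2\le\mathrm{KL}$. Constants $C$ may change from line to line, but never depend on $N$ or $p$.

## 3 From Connected Subgraphs to Relative Entropy

**Theorem 1 (Connected subgraph inequality).** *If $W$ and $W'$ are $\varepsilon$-weak, then*
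$$\mathrm{KL}(P_W\|P_{W'})\le\frac12\sum_{F\text{ connected}}e^{21\varepsilon|F|}\big(\mathbb E_WY^F-\mathbb E_{W'}Y^F\big)^2.\tag{2}$$
*In particular, summing over isomorphism classes of connected graphs with at most $N$ vertices,*
$$\mathrm{KL}(P_W\|P_{W'})\le\frac12\sum_g e^{21\varepsilon|g|}\,\frac{N^{1-\operatorname{cyc}(g)}}{\operatorname{aut}(g)}\big(\mu_W(g)-\mu_{W'}(g)\big)^2.$$

The second form follows from the first, since $g$ has at most $N^{v(g)}/\operatorname{aut}(g)$ copies. Note that $e^{21\varepsilon}<3$.

The restriction to connected $F$ is essential. The unweighted sum over all $F$ is the squared $L^2(Q)$ distance between the two densities, which can be exponentially large for models that no test separates.

### 3.1 Comparing Coin Mixtures

Let $Y_1,\dots,Y_n$ be $n\le N$ of the standardized edges. A *coin mixture* is a density
$$D(Y)=\mathbb E\prod_{j\le n}(1+\vartheta_jY_j),$$
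where $\boldsymbol\vartheta$ is any random vector with $|\vartheta_j|\le\varepsilon/\sqrt N$. Its entries may be dependent. Put $\beta=(1+\varepsilon)/(1-\varepsilon)$.

**Lemma 2.** *For a coin mixture $D$ and real numbers $(a_S)_{S\subseteq[n]}$,*
$$\int\frac{\big(\sum_Sa_SY^S\big)^2}{D}\,dQ\le\sum_S\beta^{|S|+1}a_S^2.\tag{3}$$
*If $D'$ is another coin mixture and $D-D'=\sum_Sa_SY^S$, then*
$$\int D\log\frac D{D'}\,dQ\le\frac12\sum_S\beta^{|S|+1}a_S^2.\tag{4}$$

*Proof.* By convexity of $t\mapsto1/t$, it suffices to prove (3) for deterministic $\boldsymbol\vartheta$. For one coordinate, put $\kappa=\int Y^2/(1+\vartheta Y)\,dQ$. Since $|\vartheta Y|\le\varepsilon$, we have $\kappa\le1/(1-\varepsilon)$. The identity $1/(1+\vartheta Y)=1-\vartheta Y/(1+\vartheta Y)$ gives
$$\int\frac{Y\,dQ}{1+\vartheta Y}=-\vartheta\kappa,\qquad\int\frac{dQ}{1+\vartheta Y}=1+\vartheta^2\kappa.$$
Using $(s+t)^2\le(1+\varepsilon)s^2+(1+1/\varepsilon)t^2$, we obtain
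$$\int\frac{(a+bY)^2}{1+\vartheta Y}\,dQ=a^2+\kappa(b-\vartheta a)^2\le\Big(1+\frac{\beta\varepsilon}N\Big)a^2+\beta b^2.$$
The Gram matrix of the monomials $Y^S$ under $dQ/D$ is the tensor product of these $2\times2$ Gram matrices. Tensor products preserve the order of positive semidefinite matrices, and $(1+\beta\varepsilon/N)^N\le e^{2\varepsilon}\le\beta$. This proves (3).

By Taylor's formula,
$$D\log\frac D{D'}-D+D'=\int_0^1(1-t)\,\frac{(D-D')^2}{tD+(1-t)D'}\,dt.$$
Each denominator is a coin mixture, so (3) implies (4). ∎

### 3.2 Removing Roots: A Recursion

For $R\subseteq[N]$, let $\mathbf A_R$ be the graph induced on $R$. If no pair of $F$ lies inside $R$, define
$$\langle F\rangle_R=\mathbb E_W[Y^F\mid\mathbf A_R]=\mathbb E_W[\theta^F\mid\mathbf A_R].$$
This is a rooted subgraph density whose roots $V(F)\cap R$ are averaged over their posterior distribution. Define $\langle F\rangle'_R$ in the same way from $W'$. Both are functions of $\mathbf A_R$, bounded in absolute value by $(\varepsilon/\sqrt N)^{|F|}$. Their discrepancy is
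$$\delta(F,R)=\mathbb E_W\big(\langle F\rangle_R-\langle F\rangle'_R\big)^2.$$
If there are no roots, the conditioning is irrelevant, and $\delta(F,R)=\Delta_F^2$, where
$$\Delta_F=\mathbb E_WY^F-\mathbb E_{W'}Y^F.$$

Take $i\in R$ and put $R^-=R\setminus\{i\}$. For $S\subseteq R^-$, let $iS$ be the star joining $i$ to $S$. Given $\mathbf A_{R^-}$, the latent points and the edges from $i$ to $R^-$ have joint density $\prod_{j\in R^-}(1+\theta_{ij}Y_{ij})$ with respect to the product of the posterior and $Q$. These edges therefore have the conditional density
$$D=\sum_{S\subseteq R^-}\langle iS\rangle_{R^-}Y^{iS},\tag{5}$$
which is a coin mixture. By Bayes' rule,
$$\langle F\rangle_R=\frac JD,\qquad J=\sum_{S\subseteq R^-}\langle F\cup iS\rangle_{R^-}Y^{iS}.$$
The same formulas hold for $W'$, so
$$\langle F\rangle_R-\langle F\rangle'_R=\frac{(J-J')-\langle F\rangle'_R\,(D-D')}{D}.$$
Squaring and integrating against $D\,dQ$ gives at most
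$$(1+\varepsilon)\int\frac{(J-J')^2}D\,dQ+\Big(1+\frac1\varepsilon\Big)\Big(\frac{\varepsilon^2}N\Big)^{|F|}\int\frac{(D-D')^2}D\,dQ.$$
Apply (3) to both integrals, use $1+\varepsilon\le\beta$, and average over $\mathbf A_{R^-}$. The result is
$$\delta(F,R)\le\sum_{S\subseteq R^-}\beta^{|S|+2}\,\delta(F\cup iS,R^-)+\Big(1+\frac1\varepsilon\Big)\Big(\frac{\varepsilon^2}N\Big)^{|F|}a(i,R^-),\tag{6}$$
where, for $r\notin R$, we define
$$a(r,R)=\sum_{\emptyset\ne S\subseteq R}\beta^{|S|+1}\,\delta(rS,R).\tag{7}$$

The same quantity controls the relative entropy. Reveal the nodes in order, and apply (4) to the conditional densities (5). The chain rule gives
$$2\,\mathrm{KL}(P_W\|P_{W'})\le\sum_{r=1}^Na(r,[r-1]).\tag{8}$$

### 3.3 Collecting Connected Clusters

*Proof of theorem 1.* Fix $r\notin R_0$, and start from the sum (7) for $a(r,R_0)$. Whenever a term $\delta(F,R)$ has a root, expand it by (6) at the smallest root $i$. Leave the terms $a(i,R^-)$ unexpanded. The procedure ends, because $R$ shrinks at every step.

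Every $F$ that occurs is connected and contains $r$. A term reached after $k$ steps has coefficient $\beta^{|F|+1+2k}$. The removed nodes are distinct elements of $V(F)\setminus\{r\}$, so $k\le|F|$, and the coefficient is at most $\beta^{3|F|+1}$.

Moreover, $F$ and $k$ determine the history of the term. The initial star consists of the edges of $F$ at $r$. The star added when $i$ is removed consists of the edges of $F$ from $i$ to the current set $R^-$. Hence each $F$ occurs at most once without roots, and is expanded at most once at each $i\in V(F)\setminus\{r\}$.

Put $b_F=\beta^{3|F|+1}\Delta_F^2$ and $a_i^*=\max_{R\not\ni i}a(i,R)$. With all sums over connected $F$, we have shown that
$$a(r,R_0)\le\sum_{F:\ r\in V(F)\subseteq R_0\cup\{r\}}b_F+\sum_{i\ne r}\kappa_{ri}\,a_i^*,\tag{9}$$
where
$$\kappa_{ri}=\Big(1+\frac1\varepsilon\Big)\beta\sum_{F:\ r,i\in V(F)}\Big(\frac{\beta^3\varepsilon^2}N\Big)^{|F|}.$$

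The array $(\kappa_{ri})$ is symmetric. To bound its row sums, apply lemma 10 of appendix A with $z=\beta^3\varepsilon^2$. Since $\beta\le1.106$, we have $y:=ze^{1+z/2}\le3.7\varepsilon^2<0.01$, and so
$$\sum_{i\ne r}\kappa_{ri}\le\Big(1+\frac1\varepsilon\Big)\beta\sum_{v\ge2}\frac{v-1}v\,y^{v-1}\le4.4\,\varepsilon.$$
Maximizing (9) over $R_0$ and summing over $r$ now yields
$$(1-4.4\varepsilon)\sum_ra_r^*\le\sum_Fv(F)\,b_F.$$

Finally, take $R_0=[r-1]$ in (9) and sum over $r$. Each $F$ appears once in the first sum, when $r$ is its largest node. By (8),
$$2\,\mathrm{KL}(P_W\|P_{W'})\le\sum_Fb_F+4.4\varepsilon\sum_ia_i^*\le\sum_F\big(1+6\varepsilon v(F)\big)b_F.$$
Since $v(F)\le2|F|$ and $\beta^{3|F|+1}\le\beta^{4|F|}\le e^{9\varepsilon|F|}$, this proves (2). ∎

**Remark 3 (Exchangeability is not needed).** The proof uses only the independence of the latent points and the bounds on $\theta_{ij}$ and $Y_{ij}$. Thus (2) remains valid if each node has its own latent distribution, and each pair has its own $\varepsilon$-weak kernel and its own reference probability $p_{ij}$. The $p_{ij}$ must be common to the two models and satisfy $Np_{ij}(1-p_{ij})\ge1$.

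## 4 From Tree Densities to Optimal Tests

### 4.1 Counting Centered Copies

For $v=v(g)\le N$, an unbiased estimator of $\mu_W(g)$ is
$$\hat\mu(g)=\frac{N^{|g|/2}}{N(N-1)\cdots(N-v+1)}\sum_{\varphi}Y^{\varphi(g)},$$
where $\varphi$ ranges over the injective maps from $V(g)$ to $[N]$.

**Lemma 4.** *If $W$ is $\varepsilon$-weak and $g$ is connected, then $\operatorname{Var}_W\hat\mu(g)\le C_gN^{\operatorname{cyc}(g)-1}$. If $N\to\infty$ and $\varepsilon\to0$, the variables*
$$\sqrt{N/\operatorname{aut}(T)}\,\big(\hat\mu(T)-\mu_W(T)\big),$$
*for any fixed finite set of non-isomorphic trees $T$, converge under $P_W$ to independent standard normals.*

*Proof.* Copies of $g$ on disjoint nodes are independent. Suppose two copies share $s\ge1$ nodes and $k$ edges. The common part is a subgraph of $g$, so $k-s\le\operatorname{cyc}(g)-1$.

Given the latent points, an unshared edge has mean at most $\varepsilon/\sqrt N$ in absolute value, and a shared edge has second moment at most $2$. The covariance of the two copies is therefore $O((\varepsilon^2/N)^{|g|-k})$. There are $O(N^{2v-s})$ such pairs, and they contribute
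$$O\big(\varepsilon^{2(|g|-k)}N^{k-s}\big)\tag{10}$$
to the variance. This proves the first claim.

Under $Q$, the second claim is Janson's central limit theorem for centered subgraph counts [15, Theorem 6.43]. (Complement the graph if $p>1/2$, and pass to subsequences along which $p$ converges. For trees, its growth condition follows from $Np\ge1$.)

Couple $Y\sim P_W$ with $\tilde Y\sim Q$ by using one uniform variable for each pair. Then
$$\mathbb E[(Y_{ij}-\tilde Y_{ij})^2\mid x]\le\varepsilon/\sqrt{Np(1-p)}\le\varepsilon.$$
Repeat the covariance calculation for the differences $Y^{\varphi(T)}-\tilde Y^{\varphi(T)}$. Pairs with $k<|T|$ contribute $O(\varepsilon^2/N)$ by (10). Each difference has second moment $O(\varepsilon)$ by telescoping, so pairs with $k=|T|$ contribute $O(\varepsilon/N)$. The two centered estimators thus differ by $o(N^{-1/2})$ in $L^2$. ∎

### 4.2 Testing with Trees

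Fix kernels $U$ and $U'$ bounded by $1$. Let $m$ be the least number of edges in a tree $T$ with $\mu_U(T)\ne\mu_{U'}(T)$. The case $m=\infty$ is known as fractional isomorphism [16]. Let $\Phi$ be the standard normal distribution function.

**Theorem 5 (The smallest trees decide).** *If $m<\infty$ and $N\varepsilon^{2m}\to\lambda\in[0,\infty]$ as $N\to\infty$, then*
$$\mathrm{TV}(P_{\varepsilon U},P_{\varepsilon U'})\to2\Phi(\sigma/2)-1,\qquad\sigma^2=\lambda\sum_{\text{trees }T:\,|T|=m}\frac{(\mu_U(T)-\mu_{U'}(T))^2}{\operatorname{aut}(T)}.$$
*A test based on the $\hat\mu(T)$ with $|T|=m$ attains this limit. If $m=\infty$, then $\mathrm{KL}(P_{\varepsilon U}\|P_{\varepsilon U'})\le C\varepsilon^6$ for an absolute constant $C$.*

*Proof.* Call the two distributions $P$ and $P'$. Each term of (2) is at most $4(12\varepsilon^2)^{|F|}(4N)^{-|F|}$. By lemma 10, graphs with a cycle contribute $O(\varepsilon^6)$, which settles the case $m=\infty$. Likewise, trees with more than $m$ edges contribute $O(N\varepsilon^{2m+2})$. For $\lambda<\infty$ we have $\varepsilon\to0$, and hence
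$$\limsup\mathrm{KL}(P\|P')\le\sigma^2/2.\tag{11}$$
This settles $\lambda=0$. The case $\lambda=\infty$ follows from lemma 4 and Chebyshev's inequality.

For $0<\lambda<\infty$, consider
$$Z=\frac{N\varepsilon^m}\sigma\sum_{|T|=m}\frac{\mu_U(T)-\mu_{U'}(T)}{\operatorname{aut}(T)}\big(\hat\mu(T)-\mu_{\varepsilon U'}(T)\big).$$
By lemma 4, $Z$ converges to $\mathcal N(\sigma,1)$ under $P$ and to $\mathcal N(0,1)$ under $P'$. The test $Z>\sigma/2$ attains the claimed limit.

To see that no test does better, note that these two normals have relative entropy $\sigma^2/2$. Given $\eta>0$, partition the line into finitely many intervals that retain all but $\eta$ of this relative entropy. Through $Z$, the intervals divide the graphs into cells. Let $P''$ have the cell probabilities of $P$, and the conditional distributions of $P'$ within cells.

By the chain rule, $\mathrm{KL}(P\|P')$ is the relative entropy of the cell probabilities plus $\mathrm{KL}(P\|P'')$. So (11) and Pinsker's inequality give $\limsup\mathrm{TV}(P,P'')\le\sqrt\eta$. Also, $\mathrm{TV}(P'',P')$ is the total variation between the cell probabilities, whose limit is at most $2\Phi(\sigma/2)-1$. Let $\eta\to0$. ∎

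## 5 From Subgraph Densities to Optimal Estimators

### 5.1 Finding a Finite Family

Let $\mathcal S_K$ be the class of $(1/20)$-weak SBMs with $K$ blocks, where blocks may be empty or identical. For an integer $M$, define
$$\rho(W,W')^2=\sum_{g\text{ connected},\ |g|\le M}N^{1-\operatorname{cyc}(g)}\big(\mu_W(g)-\mu_{W'}(g)\big)^2.$$
The *moment estimator* $\hat W$ minimizes this sum over $W'\in\mathcal S_K$, with $\hat\mu$ in place of $\mu_W$.

**Theorem 6 (Finitely many densities suffice).** *There are $M$ and $C$, depending only on $K$, such that for all $N>M$ and all $W,W'\in\mathcal S_K$,*
$$C^{-1}\min\{1,\rho(W,W')^2\}\le H^2(P_W,P_{W'})\le\mathrm{KL}(P_W\|P_{W'})\le C\rho(W,W')^2.$$
*Moreover, $\mathbb E_W\,\mathrm{KL}(P_W\|P_{\hat W})\le C$ for every $W\in\mathcal S_K$.*

*Proof.* The difference $f_g=\mu_W(g)-\mu_{W'}(g)$ is a real polynomial in $(\boldsymbol\pi,\mathbf W,\boldsymbol\pi',\mathbf W')$. These parameters range over a compact subset of the complex domain
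$$\Omega=\big\{\|\boldsymbol\pi\|_1,\|\boldsymbol\pi'\|_1<3/2,\quad|W_{kl}|,|W'_{kl}|<1/10\big\}.$$
On $\Omega$, we have $|f_g|\le2(3/2)^{v(g)}10^{-|g|}\le2\cdot4^{-|g|}$.

Let $I_k$ be the ideal generated by the $f_g$ with $g$ connected and $\operatorname{cyc}(g)\le k$. By Hilbert's basis theorem, the chain $I_0\subseteq I_1\subseteq\cdots$ stabilizes at some $k_0$. By the same theorem, there is an $M$ such that each of $I_0,\dots,I_{k_0}$ is generated by those of its defining polynomials that have $|g|\le M$.

Given a connected $g$, put $k=\min\{\operatorname{cyc}(g),k_0\}$, so that $f_g\in I_k$. The chosen generators of $I_k$ are at most $\rho N^{(k-1)/2}$ in absolute value. Lemma 11 of appendix B therefore gives
$$f_g^2\le C\,16^{-|g|}\rho^2N^{k-1},$$
with $C$ independent of $g$. By (2) and lemma 10,
$$\mathrm{KL}(P_W\|P_{W'})\le C\rho^2\sum_{k=0}^{k_0}N^{k-1}\sum_{\substack{F\text{ connected}\\ \operatorname{cyc}(F)\ge k}}\Big(\frac3{16N}\Big)^{|F|}\le C\rho^2.$$

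For the lower bound, suppose a statistic has variance at most $s^2$ under both models, and that its two means differ by $t$. Centering it at the midpoint of the means and applying the Cauchy–Schwarz inequality gives $t^2\le H^2(4s^2+t^2)$. Apply this to the $\hat\mu(g)$ with the largest term in $\rho^2$, using lemma 4.

Finally, the definition of $\hat W$ and the triangle inequality give
$$\rho(W,\hat W)^2\le4\sum_{|g|\le M}N^{1-\operatorname{cyc}(g)}\big(\hat\mu(g)-\mu_W(g)\big)^2.$$
The right side has bounded expectation by lemma 4. ∎

**Remark 7 (Optimality for every loss).** Let $\ell$ be any pseudometric on $\mathcal S_K$, and put
$$\omega_W(t)=\sup\{\ell(W,W'):\mathrm{KL}(P_W\|P_{W'})\le t\}.$$
By Markov's inequality, $\ell(W,\hat W)\le\omega_W(t)$ with probability at least $1-C/t$. Conversely, if $\mathrm{KL}(P_W\|P_{W'})\le t$, then *every* estimator has error at least $\ell(W,W')/2$, with probability at least $e^{-t}/4$, under one of the two models [17, Theorem 2.2]. One estimator thus attains this two-point lower bound at every parameter and for every such loss.

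### 5.2 Beyond Erdős–Rényi: Splitting Separated Blocks

Some blocks of a model may be close together while others are far apart. Fix $K$, a constant $\alpha>0$, and a symmetric matrix $\mathbf B^0$ with distinct rows and entries in $(0,1)$. Call its indices *classes*. Consider the SBMs in which each class $a$ has mass $w_a\ge\alpha$ and is split into $K$ blocks. Blocks in classes $a$ and $b$ connect according to (1), with $p=B^0_{ab}$ and $|W|\le1/20$.

**Corollary 8.** *For this family, there is an estimator $\hat P$ of the distribution $P$, itself an SBM, such that $\mathrm{KL}(P\|\hat P)$ is bounded in probability as $N\to\infty$, uniformly over the family.*

*Proof.* First suppose the classes of the nodes are observed. Conditionally on them, remark 3 applies. The moments $N^{|F|/2}\mathbb EY^F$ are now densities of graphs whose vertices are colored by classes. They are polynomials in $\mathbf W$ and the within-class proportions, with the same bounds as before. The proof of theorem 6 thus bounds the conditional relative entropy by $C\rho^2$, for every assignment of classes, where $\rho$ now runs over finitely many colored graphs.

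Estimate these densities by averaging over color-preserving injections. The variance bound of lemma 4 holds whenever each class has at least $\alpha N/2$ nodes, so moment matching gives $\rho=O_P(1)$. Estimate $\mathbf w$ by the class frequencies $\hat{\mathbf w}$. Forgetting the classes cannot increase relative entropy, so
$$\mathrm{KL}(P\|\hat P)\le N\,\mathrm{KL}(\mathbf w\|\hat{\mathbf w})+C\rho^2=O_P(1).$$

It remains to recover the classes with probability tending to one. By Hoeffding's inequality, all off-diagonal entries of $\mathbf A^2/N$ are within $o(1)$ of the corresponding entries of $\mathbf B^0\operatorname{diag}(\mathbf w)\mathbf B^0$, with probability tending to one. The rows of this matrix are separated by a constant, since its quadratic form at $\mathbf e_a-\mathbf e_b$ is at least $\alpha\|\mathbf B^0(\mathbf e_a-\mathbf e_b)\|_2^2$. Comparing rows of $\mathbf A^2$ therefore recovers the partition. The edge densities between its parts identify the classes up to one of the finitely many symmetries of $\mathbf B^0$, each of which only relabels the model. ∎

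### 5.3 Degrees Drawing Together

Fix $K\ge2$ and $0<\alpha<1/K$. Let $\mathcal M(\varepsilon,\gamma)$ be the class of $\varepsilon$-weak SBMs with $K$ blocks and all $\pi_k\ge\alpha$, whose centered degrees $d_k=\sum_l\pi_lW_{kl}$ satisfy $d_{k+1}-d_k\ge\gamma$.

**Theorem 9 (The rate at the boundary).** *There is $c=c(K,\alpha)>0$ such that the following holds for $0<\gamma\le c\varepsilon$ and $N\ge2K$. With*
$$r=\min\{1,\ N^{-1/2}\gamma^{-(2K-1)}\},$$
*we have*
$$\inf_{\hat{\boldsymbol\pi}}\sup_{\mathcal M(\varepsilon,\gamma)}\mathbb E\max_k|\hat\pi_k-\pi_k|\asymp r,\qquad\inf_{\hat{\mathbf W}}\sup_{\mathcal M(\varepsilon,\gamma)}\mathbb E\max_{k,l}|\hat W_{kl}-W_{kl}|\asymp\varepsilon r.$$
*The implied constants depend only on $K$ and $\alpha$. Both rates are attained by matching the stars with at most $2K-1$ edges and the bistars with at most $K-1$ leaves on each side.*

For constant $\gamma$, the error in the connection probabilities is of order $\sqrt{p(1-p)}/N$, as if the labels were known. For constant $\varepsilon$ and $p$, it reaches the slow rate $N^{-1/2}$ of [3] at $\gamma\asymp N^{-1/(4K-2)}$. The exponent $2K-1$ also governs the weights of a Gaussian mixture [4, 5].

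*Proof of the upper bound.* The densities of the stars and bistars are
$$\sum_k\pi_kd_k^j\quad(j\le2K-1),\qquad\sum_{k,l}\pi_k\pi_lW_{kl}d_k^ad_l^b\quad(a,b\le K-1).$$
Choose $(\boldsymbol\pi',\mathbf W')\in\mathcal M(\varepsilon,\gamma)$ to minimize their largest deviation from the estimates $\hat\mu$. Let $\eta$ be the largest difference between its densities and the true ones. By lemma 4, $\mathbb E\eta\le CN^{-1/2}$.

Put $u=\eta\gamma^{-(2K-1)}$. It suffices to bound the two errors by $Cu$ and $C\varepsilon u$. They are always at most $1$ and $2\varepsilon$, so we may assume that $u$ is small.

Let $G_k(t)=\prod_{l\ne k}(t-d_l)$ and $h_k=|G_k(d_k)|\ge\gamma^{K-1}$. The polynomial $G_k(t)\prod_l(t-d'_l)$ has degree $2K-1$ and bounded coefficients. Integrating it against the two degree distributions gives
$$\pi_kh_k\prod_l|d_k-d'_l|\le C\eta.\tag{12}$$
The product is at most $Cu\gamma^K$, so some $d'_l$ lies within $\gamma/4$ of each $d_k$. By the ordering, $l=k$. Consequently, for $l\ne k$, the distance $|d_k-d'_l|$ is within a factor $2$ of $|d_k-d_l|$. Now (12) yields
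$$|d_k-d'_k|\le C\eta/h_k^2\le Cu\gamma.$$

The Lagrange polynomial $L_k=G_k/G_k(d_k)$ has coefficients $O(\gamma^{-(K-1)})$. It satisfies $L_k(d'_k)=1+O(u)$ and, for $j\ne k$,
$$|L_k(d'_j)|\le C\,\frac{|d'_j-d_j|\,h_j}{|d_j-d_k|\,h_k}\le\frac{C\eta}{\gamma h_jh_k}\le Cu.$$
Integrating $L_k$ against the two degree distributions gives $\pi_k=\pi'_k+O(u)$. Combining the bistars with the coefficients of $L_k\otimes L_l$ gives
$$\pi_k\pi_lW_{kl}=\pi'_k\pi'_lW'_{kl}+O(\varepsilon u)+O(\eta\gamma^{-(2K-2)}).$$
The last term is $O(\gamma u)$, so $|W_{kl}-W'_{kl}|\le C\varepsilon u$. ∎

*Proof of the lower bound.* Start with weights $\pi_k=1/K$ at the points $t_k=2k-K-1$. By Hermite interpolation, the map from weights and points to the moments of orders $0,\dots,2K-1$ has an invertible Jacobian. There is therefore a smooth curve $(\pi_k(s),t_k(s))$, $0\le s\le s_0$, that preserves the moments up to order $2K-2$ and increases the next one by $s$. Take $s_0$ small enough that $\pi_k(s)\ge\alpha$ and $t_{k+1}(s)-t_k(s)\ge1$.

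Let $q$ be the orthonormal polynomial of degree $K-1$ for these distributions. It does not depend on $s$. With $\tau=c\varepsilon\ge\gamma$, define
$$W^s_{kl}=\gamma\big(t_k(s)+t_l(s)\big)+\tau\,q(t_k(s))\,q(t_l(s)).$$
Both $t$ and $q(t)$ have mean zero, so $d_k=\gamma t_k(s)$. For small $c$, these models lie in $\mathcal M(\varepsilon,\gamma)$.

*The parameters move.* Differentiate at $s=0$ the integral of the fixed monic polynomial $(t-t_k)\prod_{l\ne k}(t-t_l)^2$. This gives
$$1=\pi_k\dot t_k\prod_{l\ne k}(t_k-t_l)^2,$$
so every $\dot t_k$ is positive. Since the mean is constant, $\dot{\boldsymbol\pi}\ne0$. The zeros of $q$ lie in $(t_1,t_K)$, so $q^2$ has positive derivative at $t_K$. After decreasing $s_0$, we conclude that $\boldsymbol\pi$ moves by at least $c's$ and $W_{KK}$ by at least $c'\varepsilon s$, for a constant $c'>0$.

*The densities barely move.* Expand $\mu_{W^s}(g)$ by choosing one of the three summands of $W^s$ on each edge. Each resulting term has the form
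$$\gamma^j\tau^{|g|-j}\prod_{i\in V(g)}\mathbb E_s\big[t^{a_i}q(t)^{b_i}\big].\tag{13}$$
Here $\sum_ia_i=j$, and $b_i$ is the degree of $i$ in the subgraph of edges assigned to $q\otimes q$.

Each factor and its derivative in $s$ are at most $C^{a_i+b_i+1}$ in absolute value. The absolute derivatives of the $3^{|g|}$ products therefore sum to at most $C_1^{|g|}$, for a constant $C_1$. Choose $c$ so that $C_1\tau\le1/4$. Then, for every connected $g$,
$$|\mu_{W^s}(g)-\mu_{W^0}(g)|\le s\,4^{-|g|}.$$

If $g$ is a tree and $j\le2K-2$, then (13) does not depend on $s$. This is clear if no edge is assigned to $q\otimes q$. Otherwise those edges form a forest with at least two leaves, and the term vanishes unless $a_i\ge K-1$ at each leaf. The forest must then be a single path, with $a_i=K-1$ at its ends and $a_i=0$ elsewhere. The only nontrivial factors are $\mathbb E_s[t^{K-1}q]$ and $\mathbb E_s[q^2]$, which are constant.

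Only terms with $j\ge2K-1$ remain, so for every tree $T$,
$$|\mu_{W^s}(T)-\mu_{W^0}(T)|\le Cs\,\gamma^{2K-1}4^{-|T|}.$$
Theorem 1 and lemma 10 now give
$$\mathrm{KL}(P_{W^0}\|P_{W^s})\le Cs^2\big(N\gamma^{4K-2}+1\big).$$
For $s=s_0r$ this is bounded, and the two-point inequality in remark 7 gives both lower bounds. ∎

## 6 Discussion

When the signal is weak, the loss of accuracy near merging blocks is a property of the data: no estimator improves on the rate obtained from subgraph densities. For degree-separated models, the stars and bistars of [1] already attain the minimax rate. Our estimator projects their estimated densities onto valid models, as in [5], so it always returns valid probabilities.

We have not optimized the constant $1/20$, but some restriction is necessary. For $\varepsilon>1$, the symmetric two-block model is asymptotically distinguishable from $Q$ [7, 8], although $\rho$ stays bounded for every fixed $M$. Our results do not cover the range between weak signals and the well-separated classes of corollary 8. The proof of theorem 6 also gives no explicit value of $M$.

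## A Counting Connected Subgraphs

**Lemma 10.** *Fix a node $r$, a real $z>0$, and integers $v\ge2$ and $k\ge0$. Summing over connected $F$ with $r\in V(F)$, $v(F)=v$ and $\operatorname{cyc}(F)\ge k$,*
$$\sum_F(z/N)^{|F|}\le\frac1v\big(ze^{1+z/2}\big)^{v-1}\Big(\frac{zv^2}N\Big)^k.$$
*Consequently, the sum of $(4N)^{-|F|}$ over all connected $F$ with $\operatorname{cyc}(F)\ge k$ is at most $C_kN^{1-k}$.*

*Proof.* We may assume $v\le N$. Choose the other $v-1$ nodes, a spanning tree, $k$ further pairs, and any set of remaining pairs. By Cayley's formula, the sum is at most
$$\frac{N^{v-1}}{(v-1)!}\,v^{v-2}\Big(\frac zN\Big)^{v-1}\Big(\frac{zv^2}N\Big)^k\Big(1+\frac zN\Big)^{v(v-1)/2}.$$
The last factor is at most $e^{z(v-1)/2}$, and $v^{v-1}/(v-1)!\le e^{v-1}$. This gives the first claim. For the second, take $z=1/4$, so that $ze^{1+z/2}<0.78$, and sum over $r$ and $v$. ∎

## B Uniform Bounds in an Ideal

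We use Cartan's closure theorem [18, Chapter II, Section D]: if holomorphic functions converge uniformly near a point, and their germs there belong to a given ideal of the ring of holomorphic germs, then so does the germ of the limit. Related uses of ideals appear in singular learning theory [19] and in the study of sums of squares of holomorphic functions [20].

**Lemma 11.** *Let $\mathcal K\subset\mathbb R^n$ be compact, let $\Omega\subset\mathbb C^n$ be a bounded open set containing it, and let $h_1,\dots,h_J$ be real polynomials. There is a constant $C$ such that every real polynomial $f$ in the ideal $(h_1,\dots,h_J)$ satisfies*
$$|f(z)|\le C\,\sup_\Omega|f|\cdot\max_j|h_j(z)|\qquad(z\in\mathcal K).$$

*Proof.* Write $h=\max_j|h_j|$. If the claim fails, there are polynomials $f_i$ in the ideal and points $z_i\in\mathcal K$ with $\sup_\Omega|f_i|=1$ and $|f_i(z_i)|>2^ih(z_i)$. Let $z_*$ be a limit point of the sequence $(z_i)$.

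The series $\Psi=\sum_i2^{-i}f_i^2$ converges uniformly on $\Omega$. Its partial sums lie in the ideal generated by the products $h_jh_l$, so by the closure theorem the same holds for the germ of $\Psi$ at $z_*$. Hence $|\Psi|\le C'h^2$ near $z_*$.

At real points, every term of the series is nonnegative. Thus $\Psi(z_i)>2^ih(z_i)^2$ for all $i$, a contradiction. ∎
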